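# Assuming Tensor PCA Is Hard, Only Loop-Free Tensor Networks Admit Efficient, Noise-Tolerant Sketches of Linear Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor close to low Tucker rank can be approximated efficiently from a linear sketch whose size is proportional to the degrees of freedom of the format. This paper determines which tensor networks share that property, under the conjecture that order-three tensor PCA is hard below its known algorithmic threshold. Fix a graph, let its mode sizes and bond dimensions vary, and let $D$ count the parameters. With unlimited computation, $O(D\log D)$ measurements always suffice. For polynomial-time, noise-tolerant methods, storage $D^{1+o(1)}$ is attainable for all dimensions if and only if the graph is a forest. A single cycle forces storage $D^{6/5-o(1)}$ for some dimensions, however the sketch is designed and however many passes are made. In general, the optimal exponent lies between a positive power and a linear function of the treewidth. Under the order-$N$ conjecture, the exponent for a ring of $N$ cores lies between $2N/(N+2)$ and $2$. The main tool, which rests on the same conjecture, is a construction of order-$N$ tensors of side $I$ that are close to CP rank $I^{N/2+\delta}$ but cannot be efficiently distinguished from Gaussian noise.

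## 1. Introduction

A tensor format describes a large array with few parameters. When the array is too large to keep, one would like to approximate it using little more storage than those parameters occupy. Sun, Guo, Luo, Tropp, and Udell [28] achieved this for the Tucker format. For tensors of fixed order, their method has three properties at once:

1. **Linear storage.** It keeps a linear sketch, formed in one pass, whose size is proportional to the degrees of freedom.
2. **Efficient recovery.** It decodes the sketch with elementary linear algebra.
3. **Noise tolerance.** Its error is within a constant factor of the distance from the input to the format.

Later work obtained the same properties for tensor trains [14] and other tree networks [4]. It is natural to ask whether a suitable sketch would provide them for every format, including CP, tensor rings, and two-dimensional lattices.

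Counting parameters reveals no obstacle. Known computational barriers for tensor recovery do not settle the question either, because they concern prescribed measurements. The Tucker sketch itself avoids those barriers by choosing its measurements well.

We prove a barrier that no choice of measurements avoids. Let $\sigma(\Gamma)$ be the infimum of the exponents $s$ such that networks on the graph $\Gamma$ with $D$ parameters admit efficient, noise-tolerant compression to size $O(D^s)$. Section 3 gives the exact definition. Our lower bounds assume the tensor PCA conjecture, whose order-$N$ form we denote by $\mathrm{PCA}(N)$.

- **One loop is enough.** Under $\mathrm{PCA}(3)$, we have $\sigma(\Gamma)=1$ exactly when $\Gamma$ is a forest. Every other graph has $\sigma(\Gamma)\ge 6/5$ (Theorem 5.3).
- **Opening a long ring is nearly optimal.** Treating a ring as a tensor train costs $O(D^2)$ storage. Under $\mathrm{PCA}(N)$, the exponent for a ring of $N$ cores is at least $2-4/(N+2)$ (Theorem 5.3).
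- **CP compression has a sharp threshold.** Let $N\ge4$ be even, and assume $\mathrm{PCA}(N)$. Tensors of side $I$ near CP rank $I^\alpha$ can be efficiently compressed by a polynomial factor if $\alpha<N/2$. They cannot be efficiently compressed by a factor of ten if $\alpha>N/2$. With unlimited computation, compression is possible for all $\alpha<N-1$ (Corollary 5.4 and Theorem 5.1).
- **Treewidth governs polynomial storage.** Under $\mathrm{PCA}(3)$, the exponent is bounded on a class of graphs exactly when the class has bounded treewidth (Theorem 5.6).
- **Nearly low-rank tensors can look Gaussian.** Under $\mathrm{PCA}(N)$, we efficiently sample tensors within polynomially small relative distance of CP rank $I^{N/2+\delta}$ that no efficient test distinguishes from Gaussian tensors (Theorem 5.2). All the lower bounds follow from this construction.

The lower bounds concern the worst choice of dimensions, in which the bond dimensions grow with the mode sizes. They do not apply to methods that work only on exactly low-rank inputs. We do not determine the exact exponent of any graph with a cycle.

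## 2. Background and Related Work

### 2.1. Notation

We identify a tensor having $n$ entries with a vector in $\mathbb R^n$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ are Frobenius. The letters $G$ and $Z$ denote independent standard Gaussian tensors. Implied constants may depend on the graph, the order, and fixed exponents, but not on the dimensions.

Algorithms use exact real arithmetic, comparisons, fixed real powers, and Gaussian and uniform random numbers. A *test* is a randomized algorithm that accepts or rejects a tensor. It is *efficient* if its running time is polynomial in $n$. A sequence of random tensors is *pseudorandom* if, for every efficient test, the acceptance probabilities on that sequence and on $G$ differ by $o(1)$.

#### 2.1.1. Gaussian analysis

Let $h_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^n$. Write $f_{\le d}$ for the part of the Hermite expansion of $f$ of degree at most $d$, and set
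$$T_\rho f(x)=\mathbb E f\big(\rho x+\sqrt{1-\rho^2}\,Z\big).$$
We use the following standard identities; see [24, Chapter 11] and [15]:
$$T_\rho h_\alpha=\rho^{|\alpha|}h_\alpha,\qquad (\Delta-x\cdot\nabla)h_\alpha=-|\alpha|h_\alpha,\qquad \mathbb E h_\alpha(x+G)=\frac{x^\alpha}{\sqrt{\alpha!}}. \tag{2.1}$$
Hypercontractivity states that a scalar or vector polynomial $w$ of degree at most $d$ satisfies
$$(\mathbb E\|w(G)\|^s)^{1/s}\le (s-1)^{d/2}\,(\mathbb E\|w(G)\|^2)^{1/2},\qquad s\ge2. \tag{2.2}$$
Borell's reverse inequality [2] states that $\|T_\rho\psi\|_q\ge\|\psi\|_p$ when $\psi\ge0$, $q<p<1$, and $0\le\rho\le\sqrt{(1-p)/(1-q)}$. With $p=1/2$ and $q=-1$, it gives
$$\mathbb E\,\frac1{T_{1/2}\psi(G)}\le \frac1{(\mathbb E\psi(G))^2}\qquad\text{for }0\le\psi\le1. \tag{2.3}$$

### 2.2. Tensor Formats

Let $\Gamma$ be a simple graph. Give each vertex $v$ a mode size $I_v\ge1$ and each edge $e$ a bond dimension $r_e\ge1$. The *core* at $v$ is an array with $D_v=I_v\prod_{e\ni v}r_e$ entries. Contracting the cores along all edges produces a tensor with $n=\prod_v I_v$ entries.

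The *format* $\mathcal M$ is the set of all such contractions. Its number of parameters, or degrees of freedom, is $D=\sum_vD_v$. Paths give tensor trains, and the cycle $C_N$ gives tensor rings. A star whose center has mode size one gives the Tucker format.

The CP format of order $N$, side $I$, and rank $R$ consists of sums of $R$ rank-one tensors. It has $D=NIR$.

### 2.3. Tensor PCA

Fix $N\ge3$ and put $n=I^N$. Let $V=u_1\otimes\cdots\otimes u_N$, where the $u_j$ are independent uniform unit vectors in $\mathbb R^I$.

**Conjecture $\mathrm{PCA}(N)$.** *Let $a>0$ and $0\le\lambda=\lambda(I)\le n^{1/4-a}$. No efficient test distinguishes $G+\lambda V$ from $G$ with both error probabilities tending to zero along an infinite sequence of sides $I$.*

The model was introduced in [21]. Exhaustive search detects the spike once $\lambda\gg\sqrt I$, while the known efficient methods need $\lambda\ge I^{N/4-o(1)}$ [12, 21]. Evidence for the conjecture and its close variants includes sum-of-squares lower bounds [11], low-degree lower bounds [15], and reductions from hypergraph planted clique problems [3, 32].

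Our form follows from the symmetric form with a random sign vector as the spike. To see this, take an off-diagonal block and apply an independent random rotation in each mode.

### 2.4. Previous Work

Our upper bounds assemble known techniques. The tree sketch is the generalized Nyström construction of [4, 14], which builds on [28, 29]. Converting a network to a tree at a cost governed by a width parameter is standard [5, 18, 19]. Covering arguments for low-rank tensors appear in [25, 33].

Earlier lower bounds restrict either the measurements or the output. Barak and Moitra [1] treat randomly sampled entries, and Luo and Zhang [16] treat Gaussian designs. The NP-hardness results of [10] concern ranks and best approximations, and they leave open recovery in a different representation.

The rank $I^{N/2}$ also arises in the decomposition of random CP tensors. For order three, there are algorithms up to that rank, apart from logarithmic factors [17]. Wein [31] proved that low-degree polynomials cannot recover a component beyond it. Compression does not require recovering any component, so that result does not apply here.

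It is a classical observation that pseudorandom objects cannot be compressed efficiently; see [7]. Circuits of growing size can generate such objects [13], and hence so can networks of growing size. Our problem is to generate them on a fixed graph as small as a triangle.

The closest technical precedent is due to Nagda and Raghavendra [23]. They showed that, under the planted clique conjecture, low-degree polynomials essentially attain the best advantage of any efficient test. They used this to construct harder planted distributions. Proposition A.1 adapts their noise-operator argument to tensor PCA. Our main addition is to cancel the low-degree effect of a spike by a small displacement, in the spirit of Moser's transport argument [22]. Planting can then be repeated until the spikes account for almost the entire tensor.

## 3. Compression Schemes

A *scheme* first draws a random seed, which determines a linear map $S:\mathbb R^n\to\mathbb R^m$. It summarizes an input $X$ by $SX$ and by $b$ further bits, which may depend on $X$ and the seed in any way. A decoder computes an arbitrary tensor $\hat X$ from the summary and the seed. The *size* of the scheme is $m+b$. As in [28], we do not charge for the random maps.

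A scheme with $b=0$ is a *linear sketch*, and it can be formed from streaming or distributed data. The extra bits cover finite-precision summaries computed with any number of passes.

A scheme is *efficient* if encoding and decoding take time polynomial in $D$. For a fixed graph or order we have $n\le D^{O(1)}$, so this permits any polynomial in the size of the full tensor.

A scheme is *noise tolerant* if there is a factor $K=D^{o(1)}$ such that, for every $X$,
$$\|X-\hat X\|\le K\operatorname{dist}(X,\mathcal M)+\tfrac14\|X\|\quad\text{with probability at least }\tfrac23. \tag{3.1}$$
It is *quasi-optimal* if this holds with constant $K$ and without the last term.

The *storage exponent* $\sigma(\Gamma)$ is the infimum of all $s$ for which some efficient, noise-tolerant scheme has size $O(D^s)$ for all dimensions on $\Gamma$. Our upper bounds use quasi-optimal linear sketches. Thus every bound below also holds if the definition of $\sigma$ is restricted to those sketches.

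**Lemma 3.1 (Pseudorandom tensors are incompressible).** *Consider a sequence of formats with $n\to\infty$ and $D\le n^{O(1)}$. Suppose that $X$ is pseudorandom and that, for some $c>0$, we have $\operatorname{dist}(X,\mathcal M)\le n^{1/2-c}$ with probability $1-o(1)$. Then every efficient, noise-tolerant scheme has size greater than $n/10$ for all large $n$ in the sequence.*

*Proof.* Consider the test that runs the scheme and accepts if $\|X-\hat X\|\le\|X\|/3$. Pseudorandomness gives $\|X\|\ge\sqrt n/2$ with probability $1-o(1)$. By (3.1), the test accepts $X$ with probability at least $2/3-o(1)$.

Now suppose $m+b\le n/10$, and apply the test to $G$. Except with probability $o(1)$, we have $\|G\|\le1.2\sqrt n$, so acceptance requires $\|G-\hat G\|^2\le0.16n$.

Fix the seed and one value of the bit string. The decoder's output is then a function of $SG$. The projection $G'$ of $G$ onto $\ker S$ is independent of $SG$ and has dimension at least $0.9n$. For every fixed $y\in\ker S$,
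$$\mathbb P\{\|G'-y\|^2\le0.16n\}\le e^{0.08n}\,\mathbb Ee^{-\|G'-y\|^2/2}\le e^{0.08n}2^{-0.45n}.$$
Summing over at most $2^{n/10}$ strings gives at most $e^{-n/10}$. The test therefore accepts $G$ with probability $o(1)$. By pseudorandomness, this cannot happen for infinitely many $n$. ∎

If one mode is large and all other dimensions are one, then $\mathcal M=\mathbb R^n$. Taking $X=G$ shows that $\sigma(\Gamma)\ge1$ for every graph.

## 4. Algorithms for Sketching and Planting

### 4.1. Sketching along a tree

Assign the modes of $X$ to the nodes of a rooted tree. Let $n_u$ be the product of the mode sizes at node $u$. Let $X^{(u)}$ be the unfolding whose rows are indexed by the modes at $u$ and its descendants. Each non-root node has a target rank $\rho_u$, and we put $\rho_{\rm root}=1$.

**Algorithm 1 (Tree sketch and recovery; cf. [4, 14, 28]).**

1. *Draw maps.* For each non-root $u$, draw Gaussian matrices $\Omega_u$ with $k_u=2\rho_u+1$ columns and $\Phi_u$ with $2k_u+1$ columns. Set $\Omega_{\rm root}=1$.
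2. *Sketch.* For each $u$, store
$$H_u=\Big(\mathrm{Id}_{n_u}\otimes\bigotimes_{v\text{ child of }u}\Phi_v^\top\Big)X^{(u)}\Omega_u.$$
For each non-root $u$, also store $E_u=\Phi_u^\top X^{(u)}\Omega_u$.
3. *Recover.* Contract the cores $H_u$ along the tree, inserting $E_u^\dagger$ on the edge above $u$.

### 4.2. Planting many spikes

We first explain the idea; the proof is in Section 5.2. Start with a Gaussian tensor, repeatedly add a weak spike, and shrink the tensor to keep its norm steady. The initial noise eventually disappears, leaving a tensor of low CP rank.

Each spike is hard to detect, but each one slightly biases certain low-degree statistics, and these biases accumulate. We cancel them with a drift. If the drift moves the tensor only a little, a noise-tolerant scheme must still compress the result.

For a signal strength $\lambda$, the degree-$k$ part of the likelihood ratio of $G+\lambda V$ to $G$ is
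$$L_k=\lambda^k\sum_{|\alpha|=k}\frac{\mathbb E V^\alpha}{\sqrt{\alpha!}}\,h_\alpha .$$
It vanishes for odd $k$. Let $V'$ be an independent copy of $V$. For even $k$, independent uniform unit vectors satisfy $\mathbb E\langle u,u'\rangle^k\le(k-1)!!\,I^{-k/2}$. Hence
$$\mathbb E L_k(G)^2=\frac{\lambda^{2k}}{k!}\,\mathbb E\langle V,V'\rangle^k=O\big((\lambda^2/\sqrt n)^k\big). \tag{4.1}$$

Fix $0<\delta<1/2$, and set
$$R=\lceil n^{1/2+\delta}\rceil,\quad \kappa=n^{-1/2-4\delta/5},\quad \lambda=\sqrt{2n\kappa},\quad \omega=n^{-7\delta/5},\quad d=\lceil54/\delta\rceil. \tag{4.2}$$
Define a polynomial and a vector field by
$$\ell=\sum_{k=1}^dL_k,\qquad \beta=-\sum_{k=1}^d\frac{\nabla L_k}{k}.$$
By (2.1),
$$\operatorname{div}\beta(x)-\langle x,\beta(x)\rangle=\ell(x). \tag{4.3}$$
The moments of $V$ are explicit rational numbers and $d$ is constant, so $\beta$ can be evaluated in polynomial time.

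Since $L_2(x)=\kappa(\|x\|^2-n)$, we can write $\beta(x)=-\kappa x+w(x)$, where $w$ collects the terms with $k\ge4$. Gaussian integration by parts and (4.1) give
$$\mathbb E\|w(G)\|^2=\sum_{k=4}^d\frac{\mathbb EL_k(G)^2}{k}=O(n^{-16\delta/5}). \tag{4.4}$$

Let $\varepsilon=n^{-A}$, where $A$ is the constant supplied by Lemma B.1. The *drift step* is the map
$$M(x)=(1-\varepsilon\kappa)x+\varepsilon\,w(x)\,\mathbf 1\{\|w(x)\|\le\omega\}.$$

**Algorithm 2 (Planting).**

**Given:** matrices $A_1,\dots,A_N\in\mathbb R^{I\times R}$.

1. *Form spikes.* Let $V_i$ be the normalization of $A_1(\cdot,i)\otimes\cdots\otimes A_N(\cdot,i)$. If this product is zero, or if $i>R$, let $V_i$ be a fresh copy of $V$.
2. *Draw a schedule.* Set $p=\varepsilon/(1+\varepsilon)$ and $J=\lceil R/(2p)\rceil$. Mark each of $J$ steps as a jump, independently with probability $p$.
3. *Evolve.* Start from $X=G$. At the $i$th jump counted from the end, replace $X$ by $X+\lambda V_i$. At every unmarked step, replace $X$ by $M(X)$.

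**Return:** $X$.

We will compare the output with the following tensor of CP rank at most $R$:
$$F(A_1,\dots,A_N)=\sqrt{2\kappa}\sum_{i=1}^R\theta^i\,A_1(\cdot,i)\otimes\cdots\otimes A_N(\cdot,i),\qquad\theta=\frac1{1+\kappa}. \tag{4.5}$$
The squares of its weights sum to at most $2\kappa/(2\kappa+\kappa^2)\le1$.

## 5. Guarantees

We state the upper bounds first, then analyze Algorithm 2 and derive the lower bounds. The proof of the upper bounds and two estimates used for Algorithm 2 are in the appendices.

### 5.1. Upper bounds

**Theorem 5.1 (Sketches that suffice).** *The following statements hold unconditionally.*

1. *Every fixed graph, and the CP format of every fixed order, has a quasi-optimal linear sketch of size $O(D\log D)$ if decoding time is unrestricted.*
2. *Efficient quasi-optimal linear sketches exist with size $O(D)$ for a forest, $O(D^2)$ for a cycle, and $O(D^{2\operatorname{tw}(\Gamma)+2})$ for any graph $\Gamma$, where $\operatorname{tw}$ denotes treewidth.*

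Part 1 shows that the obstructions below are purely computational. The proof is in Appendix C.

### 5.2. Pseudorandom tensors near low rank

**Theorem 5.2 (Planting).** *Assume $\mathrm{PCA}(N)$. Fix $0<\delta<1/2$, and put $c=\min\{\delta/2,\,1/(3N)\}$. Run Algorithm 2 on independent standard Gaussian matrices. Then its output $X$ is pseudorandom, and with probability $1-o(1)$,*
$$\|X-F(A_1,\dots,A_N)\|\le n^{1/2-c}. \tag{5.1}$$

Thus a random CP tensor of rank $\lceil n^{1/2+\delta}\rceil$ becomes indistinguishable from Gaussian noise after a perturbation of vanishing relative size.

*Proof of Theorem 5.2.* The spikes are independent copies of $V$. Hence Algorithm 2 runs $J$ steps of a Markov chain started at $G$. Write $\mathsf K(x)$ for one random step from $x$.

*Pseudorandomness.* Fix an efficient test. Form a second test that chooses $j$ uniformly from $\{0,\dots,J-1\}$, runs $j$ steps of the chain from its input, and then applies the first test. The second test is efficient. Let $f$ be its acceptance probability.

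By telescoping, the acceptance probabilities of the first test on $X$ and on $G$ differ by exactly
$$J\,\big[\mathbb Ef(\mathsf K(G))-\mathbb Ef(G)\big]. \tag{5.2}$$
For large $n$ we have $\lambda\le n^{1/4-\delta/3}$. Proposition A.1, with $a=\delta/3$, describes a jump:
$$\big|\mathbb Ef(G+\lambda V)-\mathbb Ef(G)-\mathbb E[\ell(G)f(G)]\big|\le n^{-2}.$$
The degree required by that proposition does not depend on the test. It is therefore harmless that our test uses $d$.

Lemma B.1 describes a drift step:
$$\big|\mathbb Ef(M(G))-\mathbb Ef(G)+\varepsilon\,\mathbb E[\ell(G)f(G)]\big|\le\varepsilon n^{-2}.$$
Combine these estimates with weights $p$ and $1-p$. Since $(1-p)\varepsilon=p$, the terms containing $\ell$ cancel. Thus (5.2) has absolute value at most $2Jp\,n^{-2}=O(R/n^2)=o(1)$.

*Distance to low rank.* For the analysis, extend the schedule independently into the infinite past. Let $t_i$ be the number of drift steps after the $i$th jump from the end, and put $W_i=(1-\varepsilon\kappa)^{t_i}$. Let $Q$ count the jumps among the actual $J$ steps. Unrolling the iteration gives
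$$X=(1-\varepsilon\kappa)^{J-Q}G+\lambda\sum_{i\le Q}W_iV_i+E,$$
where
$$\|E\|\le\varepsilon\omega\sum_{j\ge0}(1-\varepsilon\kappa)^j=\frac\omega\kappa=n^{1/2-3\delta/5}.$$

The variable $Q$ is binomial with mean at most $R/2+1$. So $Q\le R$ with probability $1-o(1)$. On this event,
$$(1-\varepsilon\kappa)^{J-Q}\le e^{-\kappa R/4}\le\exp(-n^{\delta/5}/4),$$
and the same bound holds for every $W_i$ with $i>Q$. Consequently, with probability $1-o(1)$,
$$\Big\|X-\lambda\sum_{i\le R}W_iV_i\Big\|\le n^{1/2-3\delta/5}+1. \tag{5.3}$$

It remains to replace the random weights. Each $t_i$ is a sum of $i$ independent geometric variables with generating function $z\mapsto\varepsilon/(1+\varepsilon-z)$. Therefore $\mathbb EW_i=\theta^i$ and $\mathbb EW_i^2=(1+2\kappa-\varepsilon\kappa^2)^{-i}$. Summing over $i$,
$$\sum_{i\ge1}\operatorname{Var}W_i=\frac1{2\kappa-\varepsilon\kappa^2}-\frac1{2\kappa+\kappa^2}=\frac{1+\varepsilon}{(2-\varepsilon\kappa)(2+\kappa)}\le1.$$

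Put $\nu_i=n^{-1/2}\prod_j\|A_j(\cdot,i)\|$. Then $F=\lambda\sum_{i\le R}\theta^i\nu_iV_i$ and $\mathbb E(\nu_i-1)^2=O(1/I)$. The schedule, the $\nu_i$, and the $V_i$ are independent, and the $V_i$ have mean zero. Hence
$$\mathbb E\Big\|\lambda\sum_{i\le R}W_iV_i-F\Big\|^2=\lambda^2\sum_{i\le R}\big(\operatorname{Var}W_i+\theta^{2i}\,\mathbb E(\nu_i-1)^2\big)\le\lambda^2+O(n/I).$$
The right side is $O(n^{1-1/N})$. Markov's inequality and (5.3) give (5.1). ∎

### 5.3. Networks with a loop

**Theorem 5.3 (One loop rules out linear storage).** *Assume $\mathrm{PCA}(N)$. If $\Gamma$ contains a cycle of length at least $N$, then*
$$\sigma(\Gamma)\ge\frac{2N}{N+2}.$$
*In particular, $2N/(N+2)\le\sigma(C_N)\le2$. Under $\mathrm{PCA}(3)$, forests have $\sigma(\Gamma)=1$, and all other graphs have $\sigma(\Gamma)\ge6/5$.*

For even order, we can also locate the point where efficient compression stops. It is the point where a balanced unfolding ceases to have low rank.

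**Corollary 5.4 (Compression threshold).** *Fix $N\ge3$ and $0<\alpha<N-1$. Consider tensors of order $N$ and side $I$, either in the CP format of rank $\lceil I^\alpha\rceil$ or in the ring format with all bonds $\lceil I^{\alpha/2}\rceil$.*

1. *If $N$ is even and $\alpha<N/2$, there is an efficient quasi-optimal linear sketch of size $O(I^{N/2+\alpha})$.*
2. *If $\alpha>N/2$ and $\mathrm{PCA}(N)$ holds, every efficient, noise-tolerant scheme has size greater than $I^N/10$ for all large $I$.*

To pass from CP to rings, we use a degeneration due to Strassen [27] for the triangle and to Vrana and Christandl [30] in general. We include a direct proof.

**Lemma 5.5 (CP inside a ring).** *Every tensor of order $N\ge3$ and CP rank at most $m^2$ is a limit of ring tensors with all bond dimensions equal to $Nm$.*

*Proof.* Write the tensor as $\sum_{s,t=1}^m\bigotimes_ja^{(j)}_{s,t}$. Let the bond indices be $z_1,\dots,z_N\in\{1,\dots,Nm\}$, where core $j$ sees $(z_j,z_{j+1})$ cyclically. Consider
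$$q(z)=\sum_{j=1}^{N-2}(z_{j+1}-z_j-z_N)^2=\sum_{j=1}^{N-2}(z_{j+1}-z_j)^2-2z_N(z_{N-1}-z_1)+(N-2)z_N^2.$$
Only cyclically adjacent indices are multiplied together. Thus $q(z)=\sum_jq_j(z_j,z_{j+1})$ for some integer-valued functions $q_j$.

The zeros of $q$ are the vectors
$$z(s,t)=(s,\ s+t,\ \dots,\ s+(N-2)t,\ t).$$
Any two cyclically adjacent coordinates of $z(s,t)$ determine $(s,t)$.

Define core $j$ as follows. If its bond indices agree with $z(s,t)$ for some $1\le s,t\le m$, its fiber is $\tau^{q_j(z_j,z_{j+1})}a^{(j)}_{s,t}$. Otherwise its fiber is zero. In the contraction, the term indexed by $z$ carries the factor $\tau^{q(z)}$. As $\tau\to0$, only the zeros of $q$ survive, and their sum is the given tensor. ∎

*Proof of Theorem 5.3.* Fix a small $\delta>0$, and take $R$ as in (4.2). Give mode size $I$ to $N$ vertices of the cycle, and give bond dimension $N\lceil\sqrt R\rceil$ to its edges. Set all other dimensions to one. The remaining vertices of the cycle can carry identity matrices. By Lemma 5.5, the closure of this format contains every tensor of CP rank $R$.

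Theorem 5.2 and Lemma 3.1 show that an efficient, noise-tolerant scheme needs size greater than $n/10$. On the other hand,
$$D=O(IR)=O(n^{1/N+1/2+\delta}).$$
Hence $\sigma(\Gamma)\ge(1/N+1/2+\delta)^{-1}$. Let $\delta\to0$. The upper bounds come from Theorem 5.1. ∎

*Proof of Corollary 5.4.* For part 1, the unfolding that separates the first $N/2$ modes from the rest has rank $O(I^\alpha)$ in both formats. Apply Lemma C.1 to a tree with two nodes.

For part 2, choose $\delta>0$ with $N(1/2+\delta)<\alpha$. For large $I$, the closure of either format contains all tensors of CP rank $\lceil n^{1/2+\delta}\rceil$. Apply Theorem 5.2 and Lemma 3.1. ∎

### 5.4. Networks of large treewidth

**Theorem 5.6 (Treewidth).** *Assume $\mathrm{PCA}(3)$. There is an absolute constant $c>0$ such that every graph satisfies*
$$c\,\operatorname{tw}(\Gamma)^c\le\sigma(\Gamma)\le2\operatorname{tw}(\Gamma)+2.$$

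For small $\delta$, Algorithm 2 turns three Gaussian matrices into a polynomially larger pseudorandom tensor. We can therefore generate its inputs with smaller copies of the same algorithm, much as one composes pseudorandom generators [8]. The point to check is that the approximation errors stay small.

*Proof of Theorem 5.6.* The upper bound is in Theorem 5.1. For the lower bound, fix $h\ge1$, let $q\to\infty$, and put $t_j=9^j8^{h-j}$ for $0\le j\le h$.

*Recursive construction.* We build networks $\mathcal N_j$ with $t_j$ open indices, in which every index has dimension $q$. For now, a core may have several open indices. We also build efficiently samplable pairs $(X,Y)$ of tensors of order $t_j$ with the following properties:

- $X$ is pseudorandom, and $Y$ is a contraction of $\mathcal N_j$.
- $\|X\|\le2q^{t_j/2}$ and $\|X-Y\|\le q^{t_j/2-c_j}$, for a constant $c_j>0$.
- The law of the pair is invariant under orthogonal transformations of each mode.

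It suffices to obtain the first property, together with the second with probability $1-o(1)$. We can then replace the pair by $(0,0)$ whenever the second property fails, and apply a Haar orthogonal transformation in each mode of the pair. These operations preserve the first property.

Let $\mathcal N_0$ be a single core, and take $X=Y=G$.

For the inductive step, put $t=t_j$, $I=q^{t/3}$, $n=q^t$, and $\delta=1/18$. Then $R=q^{5t/9}$, and an $I\times R$ matrix is a tensor of order $8t/9=t_{j-1}$. Draw three independent pairs $(A_k,B_k)$ from level $j-1$. Let $X$ be the output of Algorithm 2 on $A_1,A_2,A_3$, and let $Y=F(B_1,B_2,B_3)$.

The weight $\theta^i$ in (4.5) factors over the base-$q$ digits of $i-1$. Hence $Y$ is represented by three copies of $\mathcal N_{j-1}$, joined by one diagonal core of order three for each digit. This defines $\mathcal N_j$.

Replacing the $A_k$ by Gaussian matrices, one at a time, changes the acceptance probability of any efficient test by $o(1)$. Algorithm 2 is efficient, and (5.1) can be checked efficiently. By Theorem 5.2, $X$ is pseudorandom and satisfies (5.1), with exponent $c=1/36$, with probability $1-o(1)$.

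By invariance, each of $A_k$, $B_k$, and $A_k-B_k$ has uncorrelated, centered entries of equal variance. Suppose $Z_1,Z_2,Z_3$ are independent matrices of this kind, with entry variances $s_1^2,s_2^2,s_3^2$. Expanding (4.5) gives
$$\mathbb E\|F(Z_1,Z_2,Z_3)\|^2\le n\,s_1^2s_2^2s_3^2.$$
Telescope $F(A_1,A_2,A_3)-F(B_1,B_2,B_3)$ into three terms. In each term, one factor has $s_k\le q^{-c_{j-1}}$ and the other two have $s_k\le3$. The expected norm of the difference is therefore at most $27q^{t/2-c_{j-1}}$. Markov's inequality completes the induction for any positive $c_j<\min\{c_{j-1},\,t/36\}$.

*Embedding in $\Gamma$.* The network $\mathcal N_h$ has $3^h$ cores of order $t_0=8^h$, and every index is attached to one of them. It therefore has at most $24^h$ edges.

Draw the network in the plane with straight edges in general position. Replace each crossing by a core of order four that passes both indices through. Next replace every core by a tensor train with one vertex for each index, taking its edges in their cyclic order. Bonds of dimension at most $q^{t_0/2}$ suffice for an exact representation.

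The result is a planar graph $\Gamma_h$ of maximum degree three with $e^{O(h)}$ vertices, where the implied constant is absolute. Each core has at most one open index and at most $q^{t_0+1}$ entries.

We now use three facts from graph theory:

- Every planar graph with $k$ vertices is a minor of a square grid of side $O(k)$ [26].
- For an absolute constant $C$, treewidth at least $Ck^C$ forces a $k\times k$ grid minor [6].
- A graph of maximum degree three that occurs as a minor also occurs as a subdivision.

Thus $\Gamma$ contains a subdivision of $\Gamma_h$ whenever $\operatorname{tw}(\Gamma)\ge e^{C'h}$, for an absolute constant $C'$.

Place identity matrices on the subdividing vertices, and set unused dimensions to one. This gives a format on $\Gamma$ that contains $Y$ and has
$$D=O(q^{8^h+1}),\qquad n=q^{9^h}.$$
Lemma 3.1 yields $\sigma(\Gamma)\ge\frac12(9/8)^h$. Take the largest permitted $h$. If no $h\ge1$ is permitted, use $\sigma(\Gamma)\ge1$. ∎

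## Appendix A. The Effect of One Spike

The conjecture rules out only tests whose errors vanish. This appendix, which adapts the approach of [23], deduces a precise description of every efficient test.

**Proposition A.1.** *Assume $\mathrm{PCA}(N)$. Fix $a>0$ and an integer $d\ge18/a$. Let $0<\lambda\le n^{1/4-a}$ be efficiently computable, and put $\ell=L_1+\dots+L_d$. If $f$ is the acceptance probability of an efficient test, then for all large $I$,*
$$\big|\mathbb Ef(G+\lambda V)-\mathbb E[(1+\ell(G))f(G)]\big|\le n^{-2}.$$

*Proof.* Suppose the bound fails for infinitely many $I$, and restrict attention to those. Put
$$\eta=n^{-2},\qquad\rho=2n^{-a/2},\qquad\lambda'=\lambda/\rho,\qquad g=T_\rho(f-f_{\le d}).$$

*The function $g$ is rarely large on noise.* By (2.1), we have $\mathbb Eg(G)^2\le\rho^{2d}$. Hence, for large $n$,
$$\mathbb P\{|g(G)|\ge\eta/4\}\le16\cdot4^d\,n^{4-ad}\le n^{-13}. \tag{A.1}$$

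*It is large more often on spiked inputs.* Let $Y=G+\lambda'V$. Then $\rho Y+\sqrt{1-\rho^2}\,Z$ has the law of $G+\lambda V$. By (2.1),
$$\mathbb Eg(Y)=\mathbb Ef(G+\lambda V)-\mathbb E[(1+\ell(G))f(G)],$$
so $|\mathbb Eg(Y)|>\eta$.

The polynomial $P=T_\rho f_{\le d}$ has degree at most $d$ and satisfies $\mathbb EP(G)^2\le1$. Let $L'_k$ denote the likelihood components at strength $\lambda'$. Since $\lambda'^2=o(\sqrt n)$, equation (4.1) shows that $\sum_{k=0}^{2d}L_k'$ has Gaussian $L^2$ norm at most two for large $n$. Cauchy–Schwarz and (2.2) give
$$\mathbb EP(Y)^2=\mathbb E\Big[P(G)^2\sum_{k=0}^{2d}L'_k(G)\Big]\le2\cdot3^d.$$
Thus $\mathbb Eg(Y)^2\le C_d:=2+4\cdot3^d$. Another application of Cauchy–Schwarz yields
$$\mathbb P\{|g(Y)|\ge\eta/2\}\ge\frac{\eta^2}{4C_d}. \tag{A.2}$$

*Estimating $g$.* Let $\mathsf A\in\{0,1\}$ denote the output of the given test. The efficiently computable random variable
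$$\mathsf A\big(\rho y+\sqrt{1-\rho^2}\,Z\big)-\mathsf A(Z)\sum_{|\alpha|\le d}\rho^{|\alpha|}h_\alpha(Z)h_\alpha(y)$$
has mean $g(y)$. Its variance is at most $n^{O(d)}$ when $\|y\|\le2\sqrt n$. Averaging polynomially many copies estimates $g(y)$ to within $\eta/8$, except with probability $n^{-13}$.

Let the test $\mathsf B$ accept when $\|y\|\le2\sqrt n$ and this estimate has magnitude at least $3\eta/8$. By (A.1), it accepts $G$ with probability at most $2n^{-13}$. By (A.2), it accepts $G+\lambda'V$ with probability at least $n^{-5}$ for large $n$.

*Amplification.* Given an input $y$, perform $n^{12}$ independent trials. In each trial, form $y/2+(\sqrt3/2)Z$, apply a Haar orthogonal transformation in each mode, and run $\mathsf B$. Accept if any trial accepts. On input $G$, a union bound shows that the acceptance probability is at most $2/n$.

Now let the input be $G+2\lambda'v$, where $v$ is a fixed unit rank-one tensor. Let $\psi(x)$ be the probability that $\mathsf B$ accepts a randomly transformed copy of $x+\lambda'v$. The transformations send $v$ to a copy of $V$ and preserve Gaussian measure. Hence $\mathbb E\psi(G)\ge n^{-5}$.

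Given $G$, each trial succeeds with probability $T_{1/2}\psi(G)$. By (2.3) and Markov's inequality, this probability is at least $n^{-11}$, except for a set of $G$ of probability at most $1/n$. The amplified test therefore accepts with probability at least $1-1/n-e^{-n}$.

Both errors tend to zero at signal strength $2\lambda'\le n^{1/4-a/2}$. This contradicts $\mathrm{PCA}(N)$. ∎

## Appendix B. The Effect of One Drift Step

**Lemma B.1.** *Use the parameters (4.2). There is a constant $A$ such that, with $\varepsilon=n^{-A}$, for all large $n$ and every measurable $f:\mathbb R^n\to[0,1]$,*
$$\big|\mathbb Ef(M(G))-\mathbb E[(1-\varepsilon\ell(G))f(G)]\big|\le\varepsilon n^{-2}.$$

*Proof.* Call a quantity negligible if it decays faster than every power of $n$. Let $\Psi(x)=x+\varepsilon\beta(x)$. By (4.4) and (2.2), for every fixed $s\ge2$,
$$\mathbb P\{\|w(G)\|>\omega\}=O(n^{-s\delta/5}).$$
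Thus $M(G)=\Psi(G)$ except with negligible probability.

Let $\mathcal B$ be the closed ball of radius $3\sqrt n$. On the ball of radius $4\sqrt n$, the polynomials $\beta$ and $\ell$ and their first derivatives have norm at most $n^{B}$, for a constant $B$ that does not depend on $A$. For $A$ large enough, $\varepsilon\beta$ has norm and Lipschitz constant at most $1/2$ on $\mathcal B$.

It follows that $\Psi$ is injective on $\mathcal B$ and has positive Jacobian there. Moreover, $\Psi(\mathcal B)$ contains the ball of radius $2\sqrt n$. Indeed, for $y$ in that ball, the map $x\mapsto y-\varepsilon\beta(x)$ is a contraction of $\mathcal B$ into itself.

Push the Gaussian measure on $\mathcal B$ forward by $\Psi$. At $y=\Psi(x)$, its density relative to Gaussian measure is
$$\frac{\exp\big(\varepsilon\langle x,\beta(x)\rangle+\varepsilon^2\|\beta(x)\|^2/2\big)}{\det(\mathrm{Id}+\varepsilon\nabla\beta(x))}=1+\varepsilon\langle x,\beta(x)\rangle-\varepsilon\operatorname{div}\beta(x)+O(\varepsilon^2n^{B'}).$$
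Here $B'$ is another constant that does not depend on $A$. By (4.3) and the derivative bound for $\ell$, this density equals $1-\varepsilon\ell(y)+O(\varepsilon^2n^{B'})$, after increasing $B'$ if necessary.

The Gaussian measure of the complement of $\mathcal B$ is negligible. So is the Gaussian integral of $1+|\ell|$ outside $\Psi(\mathcal B)$, by Cauchy–Schwarz and (4.1). Integrating against $f$ therefore gives a total error of $O(\varepsilon^2n^{B'})$ plus negligible terms. Taking $A\ge B'+3$ proves the claim. ∎

## Appendix C. Proof of the Upper Bounds

**Lemma C.1.** *Fix a rooted tree with $k$ non-root nodes. Let $\mathcal T$ be the set of tensors whose unfoldings satisfy $\operatorname{rank}X^{(u)}\le\rho_u$ for all $u$. There is an efficient linear sketch of size*
$$O\Big(\sum_un_u\rho_u\prod_{v\text{ child of }u}\rho_v\Big)$$
*whose output satisfies $\mathbb E\|X-\hat X\|\le2k\operatorname{dist}(X,\mathcal T)$.*

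*Proof.* Working upward from the leaves, replace $\rho_u$ by the smaller of $\rho_u$ and $n_u\prod_{v\text{ child of }u}\rho_v$. This leaves $\mathcal T$ unchanged. Algorithm 1 then has the stated size.

Let $Q_u$ be an orthonormal basis for the range of $X^{(u)}\Omega_u$. Put $\Pi_u=Q_uQ_u^\top$ and
$$P_u=X^{(u)}\Omega_uE_u^\dagger\Phi_u^\top=Q_u(\Phi_u^\top Q_u)^\dagger\Phi_u^\top.$$
Regard $P_u$ as acting on the modes at and below $u$. Number the non-root nodes so that descendants come first. Then $\hat X=P_1\cdots P_kX$, and so
$$X-\hat X=\sum_{u=1}^kP_1\cdots P_{u-1}(\mathrm{Id}-P_u)X. \tag{C.1}$$

We use two standard Gaussian estimates [9, 29]. First,
$$\mathbb E\|(\mathrm{Id}-\Pi_u)X\|^2\le2\sum_{i>\rho_u}s_i(X^{(u)})^2\le2\operatorname{dist}(X,\mathcal T)^2,$$
where $s_i$ denotes the $i$th singular value. Second, for fixed $Q_u$ and $Y$, the tensor $(P_u-\Pi_u)Y$ has mean zero and expected squared norm at most $\|(\mathrm{Id}-\Pi_u)Y\|^2$. The second estimate gives
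$$\mathbb E_{\Phi_u}\|P_uY\|^2\le\|Y\|^2,\qquad\mathbb E_{\Phi_u}\|(\mathrm{Id}-P_u)Y\|^2\le2\|(\mathrm{Id}-\Pi_u)Y\|^2.$$
Condition on all the $\Omega_u$ and integrate out the independent $\Phi_u$ one at a time. Each term of (C.1) then has expected squared norm at most $4\operatorname{dist}(X,\mathcal T)^2$. The triangle inequality finishes the proof. ∎

*Proof of Theorem 5.1.* We begin with part 2. By Lemma C.1 and Markov's inequality, it suffices to place $\mathcal M$ inside a suitable $\mathcal T$. The rank of an unfolding is at most the product of the bond dimensions across the corresponding cut.

For a forest, add edges of dimension one to obtain a tree. The size is $O(D)$.

For a cycle, remove an edge of least dimension $r_0$, and multiply the remaining bond dimensions by $r_0$. The size is $O(Dr_0^2)=O(D^2)$.

For a general graph, take a tree decomposition of width $\operatorname{tw}(\Gamma)$. Assign each mode $v$ to a node whose bag contains $v$. For each tree edge, let the target rank be the product of the bond dimensions that cross its cut.

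Fix a node $u$. A graph edge crosses the cuts of at most two tree edges at $u$. If it crosses any of them, one of its endpoints lies in the bag of $u$. Hence the contribution of $u$ to the size is at most a constant times
$$\Big(\prod_{v\in\operatorname{bag}(u)}D_v\Big)^2\le D^{2\operatorname{tw}(\Gamma)+2}.$$

For part 1, the cone $\mathcal M-\mathcal M$ is the image of a polynomial map of bounded degree in $2D$ variables. We use the following bound: $s\ge k$ polynomials of degree at most $e$ in $k\ge2$ variables realize at most $(50es/k)^k$ sign patterns [20, Theorem 6.2.1].

Compare each coordinate of the map with every multiple of $1/(40n)$ in $[-1,1]$. Choose one unit vector of the cone for each sign pattern that contains one. This gives a $1/(40\sqrt n)$-net of the unit vectors of $\mathcal M-\mathcal M$, of cardinality $e^{O(D\log D)}$.

Let $S$ have independent $\mathcal N(0,1/m)$ entries, where $m=O(D\log D)$ is large enough. With probability at least $0.98$, every net point $y$ has $\|Sy\|\ge1/2$, and $\|S\|\le10\sqrt n$. On this event,
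$$\|S(Y-Y')\|\ge\tfrac14\|Y-Y'\|\qquad\text{for all }Y,Y'\in\overline{\mathcal M}.$$

Let $Y_\star$ be a nearest point to $X$ in $\overline{\mathcal M}$. With probability at least $3/4$, we have $\|S(X-Y_\star)\|\le2\|X-Y_\star\|$. Both events hold with probability greater than $2/3$. When they do, a minimizer $\hat X$ of $\|S(X-Y)\|$ over $Y\in\overline{\mathcal M}$ exists and satisfies
$$\|\hat X-Y_\star\|\le8\|S(X-Y_\star)\|\le16\|X-Y_\star\|.$$
The sketch is therefore quasi-optimal with factor $17$. ∎
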